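# Recovering the covariance and the data, up to scale, from RLS estimates of FIR and ARX models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cloud-aided Recursive Least-Squares (RLS) estimation, each device uploads its estimate and its covariance matrix at every sample. This paper asks what can be computed when the matrix is withheld. We consider single-output FIR and ARX models of known structure, RLS without forgetting, exact arithmetic, and data outside a null set. With $d$ parameters and $r$ inputs, finitely many consecutive estimates determine the covariance and the raw samples, up to one scale factor, if and only if $d\ge r+2$. No knowledge of the initial conditions is needed. Suppose further that the estimator was started from rest with a scalar covariance and has passed an initial transient, and that all signals have the same number of lags, above an explicit threshold depending on $r$. Then $r+3$ estimates suffice and $r+2$ do not, however high the order. Above a larger threshold, at most $2r+3$ estimates allow reconstruction by linear algebra.

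*Keywords:* Recursive least squares; Cloud computing; Identifiability; Privacy; Displacement structure

## 1. Introduction

Cloud-aided estimation lets many devices pool information while each processes its own measurements. In the ADMM-RLS schemes of Breschi, Bemporad, and Kolmanovsky (2020), a node runs ordinary RLS and sends its estimate and covariance matrix to the cloud after every sample. The matrix is the inconvenient part of this message. A pre-existing estimator may not expose it, and two consecutive matrices disclose the regressor up to sign. It is therefore natural to ask whether the cloud needs the matrix, and whether withholding it protects the data.

Each increment of the estimate is the product of an unknown scalar, an unknown matrix and an unknown regressor. For unstructured regressors, every positive definite matrix is consistent with the increments. The regressors of dynamical models, however, are delay lines, and this changes the answer.

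Existing work on reconstruction from estimates relies on side information. Balle, Cherubin, and Hayes (2022) recover one sample when all the others are known. The closest result is that of Bertran et al. (2024), who recover a sample from two least-squares estimates through identity (3) below. Their reconstruction is approximate, because the covariance is estimated from public data. Inverse Kalman filtering (Krishnamurthy & Rangaswamy, 2019; Mattila, Rojas, Krishnamurthy, & Wahlberg, 2018) uses known state dynamics to infer estimates, measurements or fixed sensor parameters. Blind channel identification (Xu, Liu, Tong, & Kailath, 1995) exploits delay lines, but with a constant mixing matrix. Fast RLS algorithms (Ljung, Morf, & Falconer, 1978; Sayed & Kailath, 1992; Slock, 1992) use the same structure to compute gains from data. To our knowledge, recovery of both the covariance and the data from the estimates alone has not been studied.

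We give two answers for single-output models, exact estimates and generic data. The first characterizes the lag structures for which recovery up to scale is possible, with unknown initial conditions. The second gives the exact number of estimates needed when the estimator starts from rest and the common lag order is large enough. That number is the number of inputs plus three. In particular, four estimates of such a single-input model determine its whole covariance matrix up to scale.

Section 2 states the problem. Section 3 treats arbitrary initial conditions, and Section 4 treats estimators started from rest. Section 5 concludes, and the longer proofs are in the appendices.

**Notation.** $A'$ is the transpose of $A$, $A^*$ its conjugate transpose, and $e_i$ the $i$th unit vector. "Almost all" refers to Lebesgue measure. Such statements hold with probability one whenever the samples have a joint density. We use standard facts on semialgebraic dimension (Bochnak, Coste, & Roy, 1998, Sections 2.8 and 9.3):

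- Semialgebraic maps do not increase dimension.
- A family of sets of dimension at most $a$, indexed by a set of dimension $b$, has total dimension at most $a+b$.
- If a set of dimension at most $a+b$ is mapped to $\mathbb R^b$, almost all fibers have dimension at most $a$. Negative dimension means empty.

## 2. Problem statement

Consider one node with output $y_t\in\mathbb R$ and input $u_t\in\mathbb R^r$. In the FIR case let $w_t=u_t$ and $m=0$, with $r\ge1$. In the ARX case let $w_t=(y_t,u_t')'$ and $m=1$, with $r\ge0$. Thus $w_t$ has $p=r+m$ channels.

The regressor $x_t\in\mathbb R^d$ holds the latest $n_i\ge1$ past values of channel $i$, and $n=\max_i n_i$. Hence

$$x_{t+1}=Zx_t+Ew_t,\tag{1}$$

where $Z$ shifts each delay line, $E$ inserts the new samples, and $Z'E=0$. Write $Ew_t=e_yy_t+E_uu_t$, with $e_y=0$ in the FIR case. The node computes

$$R_t=R_{t-1}+x_tx_t',\qquad \theta_t=\theta_{t-1}+R_t^{-1}x_t(y_t-x_t'\theta_{t-1}),\tag{2}$$

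with $R_0\succ0$. Its covariance matrix is $\phi_t=R_t^{-1}$. Let $\Delta_t=\theta_t-\theta_{t-1}$, $\epsilon_t=y_t-x_t'\theta_{t-1}$ and $c_t=y_t-x_t'\theta_t$. The update of $\theta_t$ is equivalent to either of

$$R_t\Delta_t=\epsilon_tx_t,\qquad R_{t-1}\Delta_t=c_tx_t.\tag{3}$$

The *state* of the node is $\sigma_t=(R_t,\theta_t,b_t)$, where $b_t=Zx_t+e_yy_t$ contains $d-r$ stored samples. *Step* $t$ is the pair $(u_{t-1},y_t)\in\mathbb R^{r+1}$, and $x_t=b_{t-1}+E_uu_{t-1}$. A *run* is an initial state followed by a sequence of steps.

Multiplying all samples by $\lambda\ne0$ and all $R_t$ by $\lambda^2$ leaves the estimates unchanged. States or runs related in this way are called *proportional*. The problem is to decide when the estimates determine the run up to proportionality, given only the lag structure.

Call a run *regular* if $b_{t-1}$, $Zx_t$ and $\Delta_t$ are nonzero at each step.

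**Lemma 1.** *Along a regular run:*

*(i) $\sigma_{t-1}$ and $\theta_t$ determine step $t$ and $\sigma_t$ by rational formulas;*

*(ii) $\sigma_t$ and $\theta_{t-1}$ determine step $t$ and $\sigma_{t-1}$.*

*Hence a run that has the same estimates, and a proportional state at one instant, is proportional throughout.*

**Proof.** Since $E_u'b_{t-1}=0$, (3) gives

$$c_t=\frac{b_{t-1}'R_{t-1}\Delta_t}{\|b_{t-1}\|^2},\qquad x_t=\frac{R_{t-1}\Delta_t}{c_t},\qquad y_t=c_t+x_t'\theta_t.\tag{4}$$

For (ii), $Zx_t=ZZ'b_t$ is known, so $ZR_t\Delta_t=\epsilon_tZx_t$ gives $\epsilon_t$. Then (3) gives $x_t$, and $y_t$ and $\sigma_{t-1}$ follow. Both computations commute with scaling. □

It therefore remains to identify a single state.

## 3. Arbitrary initial conditions

**Proposition 1.** *Fix any initial state whose stored samples are nonzero.*

*(i) Let $d\ge r+2$ and $L=(n+2)(d+1)(d+2)$. For almost all sequences of $L$ steps, every run with the same estimates $\theta_0,\dots,\theta_L$ is proportional to the true run.*

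*(ii) Let $d\le r+1$. For every $L\ge1$ and almost all sequences of $L$ steps, there are non-proportional runs with the same estimates. Every symmetric matrix close to $R_0$ is the initial matrix of a run with these estimates.*

The main point is that a wrong state cannot imitate the true one on an open set of data.

**Lemma 2.** *Let $d\ge r+2$ and $h=2n+4$. Fix two states with the same estimate. Consider the pairs $(\omega,\tilde\omega)$ of $h$-step sequences for which the first run is regular, the estimates of the two runs agree, and the final states are not proportional. These pairs form a semialgebraic set of dimension less than $h(r+1)$.*

**Proof.** See Appendix A. □

**Proof of Proposition 1.** (i) Since $Z\ne0$, the true run is regular for almost all steps. Split it into $d(d+3)/2+1$ blocks of $h$ steps. Consider all runs that reproduce the estimates up to time $jh$. Let $\mathcal Z_j$ be the set of their states at that time that are not proportional to $\sigma_{jh}$. Then $\dim\mathcal Z_0\le d(d+3)/2$.

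Fix the first $j$ blocks. By Lemma 1, every element of $\mathcal Z_{j+1}$ is reached from an element of $\mathcal Z_j$. The triples $(\tilde\sigma,\omega,\tilde\omega)$, with $\tilde\sigma\in\mathcal Z_j$ and $(\omega,\tilde\omega)$ as in Lemma 2, form a set of dimension at most $\dim\mathcal Z_j+h(r+1)-1$. For almost every next block $\omega$, its fiber has dimension at most $\dim\mathcal Z_j-1$. The set $\mathcal Z_{j+1}$ is an image of this fiber.

The dimension thus drops with each block, and the last set is almost always empty. Lemma 1 completes the proof.

(ii) If $d=r+1$, the range of $E_u$ is the orthogonal complement of any nonzero buffer. Apply (4) to a perturbed state. It gives $\tilde x_t-\tilde b_{t-1}\perp\tilde b_{t-1}$, hence an admissible step, which has increment $\Delta_t$ by (3). For almost all data and small perturbations of $R_0$, the denominators stay nonzero for $L$ steps. Keeping $b_0$ fixed makes the perturbed runs non-proportional.

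If $d=r$, the regressor is unconstrained, and any $\tilde R_0\succ0$ and any $\tilde c_t\ne0$ can be used. □

**Remark 1.** Counting dimensions over successive generic experiments is a familiar device in identifiability (Sontag, 2002). Here the samples are unknown too, and Lemma 2 supplies the required loss of dimension. ■

**Remark 2.** In case (i), the cloud needs only one further number, such as the trace of $\phi_L$, to fix the scale. It can then compute every $\phi_t$ by Lemma 1. For $t\ge L$, the matrix can therefore be dropped from the uplink of ADMM-RLS without changing any output. Conversely, an eavesdropper who knows one nonzero sample obtains all the others exactly. ■

### 3.1. Example 1: a low-order model

The second example of Breschi et al. (2020) has regressor $(y_{t-1},y_{t-2},u_{t-1})'$, so $d=3$ and $r=1$. For almost all data, 81 consecutive estimates determine the run up to scale, whatever $R_0$ and $\theta_0$ are. If $y_{t-2}$ is removed from the model, no finite number of estimates suffices.

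## 4. Estimators started from rest

The window in Proposition 1 grows with the model. Under the usual initialization it need not.

**Assumption 1.** All channels have $n$ lags, $R_0=\rho I$ for some $\rho>0$, $\theta_0=0$, and $w_\tau=0$ for $\tau\le0$. □

Competing runs must also satisfy Assumption 1, but may have any $\rho$ and any elapsed time.

**Proposition 2.** *Let Assumption 1 hold and let $t\ge p(2n+1)$. For almost all data:*

*(i) If $n\ge(p+2)(p+3)+r+1$, the $r+3$ estimates $\theta_t,\dots,\theta_{t+r+2}$ determine $\sigma_t,\dots,\sigma_{t+r+2}$ up to proportionality. In particular, they determine $\phi_t$ and $w_{t-n+1},\dots,w_{t+r+1}$ up to scale.*

*(ii) If $n\ge2$, the $r+2$ estimates $\theta_t,\dots,\theta_{t+r+1}$ do not determine $\phi_t$ up to scale, even when $\rho$ and $t$ are known.*

Part (ii) is proved in Appendix E. The proof of part (i) reduces the unknown covariance to a matrix of size $p+2$.

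### 4.1. A representation of consecutive gains

Order the regressor as $x_t=(w_{t-1}',\dots,w_{t-n}')'$. Identify a block vector $(v_i)_{i\ge0}$ with $v(z)=\sum v_iz^i$, and a block matrix $\phi$ with $\phi(z,\zeta)=\sum\phi_{ij}z^i\zeta^j$. Define

$$\gamma_t=\sqrt{1+x_t'\phi_{t-1}x_t},\qquad k_t=\phi_{t-1}x_t/\gamma_t .$$

Then $\phi_t=\phi_{t-1}-k_tk_t'$, and a nonzero $\Delta_t$ is a multiple of $k_t$.

Let $J=\operatorname{diag}(I_{p+1},-I_p)$ and $\mathcal Q=\{\xi\in\mathbb R^{2p+1}:\xi'J\xi=1\}$. Let $e$ and $\eta$ be the first two unit vectors of $\mathbb R^{2p+1}$.

**Lemma 3.** *Under Assumption 1, for each $t$ there are a $p\times(2p+1)$ polynomial matrix $\Psi=[k_{t+1}\ A\ B]$ of degree at most $n$, with $A$ and $B$ square, and vectors $\xi_1=e,\xi_2,\dots\in\mathcal Q$, such that*

$$(1-z\zeta)\phi_t(z,\zeta)=\Psi(z)J\Psi(\zeta)',\tag{5}$$

$$k_{t+j}(z)=\Psi(z)D_1(z)\cdots D_{j-1}(z)\xi_j,\qquad D_i(z)=I+(z-1)\xi_i\xi_i'J.\tag{6}$$

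*The matrix $B(z)$ is invertible for $|z|=1$. In the ARX case, $e_1-z\theta_t(z)$ is a positive multiple of $\Psi(z)\eta$.*

**Proof.** See Appendix B. Identity (5) is a classical Gohberg–Semencul type formula (Gohberg & Semencul, 1972), and (6) is obtained by iterating the fast array recursion of Sayed and Kailath (1992). □

Fix $q\ge2$ with $s=q+m\le2p+1$. The estimates $\theta_t,\dots,\theta_{t+q}$ give the $p\times s$ matrix

$$O(z)=[\,\Delta_{t+1}(z)\ \cdots\ \Delta_{t+q}(z)\ \ \ e_1-z\theta_t(z)\,].\tag{7}$$

Let $\Xi=[\xi_1\cdots\xi_q\ \eta]$. In both matrices, the last column is omitted in the FIR case. The Gram matrix $\Gamma=\Xi'J\Xi$ has unit diagonal. Set $U_{ij}=\Gamma_{ij}$ for $i<j\le q$ and $U_{ij}=0$ otherwise, and define

$$T(z)=I+(1-z)U,\qquad V(z)=\Xi T(z)^{-1},\qquad K(z)=\Psi(z)V(z).\tag{8}$$

The vectors $v_j=D_1\cdots D_{j-1}\xi_j$ satisfy $v_j=\xi_j+(z-1)\sum_{i<j}\Gamma_{ij}v_i$. They are therefore the first $q$ columns of $V$. When the increments are nonzero, $O=K\Lambda_0$ for a constant nonsingular diagonal matrix $\Lambda_0$.

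If $\Gamma$ is nonsingular, let the columns of $\Xi_\perp$ be a basis of the $J$-orthogonal complement of the range of $\Xi$. Put $\Gamma_\perp=\Xi_\perp'J\Xi_\perp$ and $P=\Psi\Xi_\perp$. Since $J=\Xi\Gamma^{-1}\Xi'+\Xi_\perp\Gamma_\perp^{-1}\Xi_\perp'$,

$$(1-z\zeta)\phi_t(z,\zeta)=K(z)T(z)\Gamma^{-1}T(\zeta)'K(\zeta)'+P(z)\Gamma_\perp^{-1}P(\zeta)'.\tag{9}$$

For $|z|=1$, write $\Psi=B[\Sigma\ \ I]$. Taking $\zeta=\bar z$ in (5) shows that $\Sigma(z)$ belongs to the connected manifold

$$\mathcal S=\{\Sigma\in\mathbb C^{p\times(p+1)}:\Sigma\Sigma^*=I\}.$$

The next lemma allows $\Xi$ and several values of $\Sigma$ to be treated as independent.

**Lemma 4.** *Fix distinct points $z_1,\dots,z_N$ on the open upper unit semicircle. Let $n\ge2N+q-1$ and $t\ge p(2n+1)$.*

*(i) Null subsets of $\mathcal Q^{q-1}\times\mathcal S^N$ have null preimages under the map from the data to $(\xi_2,\dots,\xi_q,\Sigma(z_1),\dots,\Sigma(z_N))$.*

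*(ii) For almost all data, $\Gamma$ is nonsingular and $U\ne0$.*

*(iii) If $s=p+2$, then for almost all data $P(z)$ has full column rank at every $z\in\mathbb C$, and so does its coefficient of $z^n$.*

**Proof.** See Appendix C. □

### 4.2. Uniqueness from the shortest window

**Lemma 5.** *Let $V\in\mathbb C^{(2p+1)\times(p+2)}$ be such that $S=V^*JV$ is nonsingular. Let $\tilde S$ be Hermitian, of rank at least two, and not a multiple of $S$. With $F=[\Sigma\ \ I]V$, the equation*

$$\det\begin{bmatrix}\tilde S&F^*\\F&0\end{bmatrix}=0\tag{10}$$

*does not hold identically in $\Sigma\in\mathcal S$.*

**Proof.** See Appendix D. □

**Proof of Proposition 2(i).** Take $q=r+2$, so that $s=p+2$, and let $N=s(s+1)/2$. Lemma 4 applies.

Mark the objects of a competing run with tildes. Since it has the same $O$,

$$K=\tilde\Psi\tilde V\Lambda$$

for a nonsingular diagonal $\Lambda$. Changing signs of columns of $\tilde\Xi$ makes $\Lambda$ positive, and rescaling the run gives $\Lambda_{11}=1$. The pair $(\tilde\Gamma,\Lambda)$ then has $N-1$ parameters. For $|z|=1$, put

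$$S(z)=T^{-*}\Gamma T^{-1}=V^*JV,\qquad \tilde S(z)=\Lambda\tilde T^{-*}\tilde\Gamma\tilde T^{-1}\Lambda.$$

*Step 1. If $\tilde S(z)$ is a multiple of $S(z)$ at one point of the circle, then $(\tilde\Gamma,\Lambda)=(\Gamma,I)$.*

On the circle $D_i^*JD_i=J$. Thus $S$ has unit diagonal, while $\tilde S$ has diagonal $\Lambda^2$. This forces $\Lambda=I$ and $\tilde S=S$. For $i<j\le q$,

$$S_{ij}=z\,\xi_i'JD_{i+1}\cdots D_{j-1}\xi_j .$$

This is $z\Gamma_{ij}$ plus a polynomial in $z$ and in entries of $U$ closer to the diagonal. Induction on $j-i$ gives $\tilde U=U$. Hence $\tilde\Gamma=T^*ST=\Gamma$.

*Step 2. For almost all data, no other pair $(\tilde\Gamma,\Lambda)$ occurs.*

Fix $\Xi$ with $\Gamma$ nonsingular. The kernel of $\tilde\Psi(z)$ consists of the vectors $(v,-\tilde\Sigma v)$, on which the form $J$ equals $\|v\|^2-\|\tilde\Sigma v\|^2$ and has rank one. Since $\tilde V\Lambda$ maps $\ker K(z)$ into this kernel, $\tilde S(z)$ has rank at most one on $\ker K(z)$. The latter space has dimension at least two. Therefore (10) holds at every $z_i$.

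Suppose $(\tilde\Gamma,\Lambda)\ne(\Gamma,I)$ and $\operatorname{rank}\tilde\Gamma\ge2$. By Step 1 and Lemma 5, each $\Sigma(z_i)$ is confined to a proper algebraic subset of $\mathcal S$. Together these conditions have codimension at least $N$. Their union over the $N-1$ parameters is null in $\mathcal S^N$.

Suppose instead that $\operatorname{rank}\tilde\Gamma=1$. Its entries are then $\pm1$, which leaves finitely many choices. The range of $\tilde\Xi$ is the sum of a line and a subspace on which $J$ vanishes, so its dimension is at most $p+1$. Thus $\tilde\Xi v=0$ for some real unit vector $v$, and

$$[\Sigma(z_i)\ \ I]\,V(z_i)\Lambda^{-1}\tilde T(z_i)v=0,\qquad i=1,\dots,N.$$

No nonzero vector is annihilated by $[\Sigma\ \ I]$ for all $\Sigma\in\mathcal S$. These conditions again have codimension at least $N$, whereas $(\Lambda,v)$ has $2s-2<N$ parameters.

Fubini's theorem and Lemma 4(i)–(ii) complete the step.

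*Step 3. The covariances agree.*

The first term in (9) is now the same for both runs. Setting $\zeta=1/z$ gives

$$P(z)\Gamma_\perp^{-1}P(1/z)'=\tilde P(z)\tilde\Gamma_\perp^{-1}\tilde P(1/z)'.$$

Both $P$ and $\tilde P$ have $p-1$ columns, and the left side has rank $p-1$. Hence $\tilde P=PC$ for a rational matrix $C$. We now use the usual minimal-basis argument (Forney, 1975). By Lemma 4(iii) and $\deg\tilde P\le n$, the matrix $C$ has no poles and is bounded at infinity. It is therefore constant, and $C\tilde\Gamma_\perp^{-1}C'=\Gamma_\perp^{-1}$. Equation (9) gives $\tilde\phi_t=\phi_t$. For $p=1$ the term in $P$ is absent.

Finally, $\Lambda=I$ gives $\tilde k_{t+1}=\pm k_{t+1}$, and so $\tilde x_{t+1}=\pm x_{t+1}$. The states at time $t$ are proportional, and Lemma 1 applies. □

**Remark 3.** The condition $\theta_0=0$ was used only for the last column of (7). For an ARX model with unknown $\theta_0$, omit that column and take $q=p+2$. The same proof shows that $r+4$ estimates suffice when $n\ge(p+2)(p+3)+p+1$. ■

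### 4.3. Reconstruction by linear algebra

With $s=2p+1$, the term in $P$ disappears from (9). This takes $p+r+2\le2r+3$ estimates and leads to the following procedure.

---

**Algorithm 1.** Covariance and data from estimates

**Inputs:** $\theta_t,\dots,\theta_{t+p+r+1}$, arranged as in (7).

1. **Find** a nonzero $M(z)=M_0+zM_1+z^{-1}M_1'$, with $M_0=M_0'$ and $M_1$ real, that solves the linear equations
$$O(z)M(z)O(1/z)'\equiv0.\tag{11}$$
2. **Choose** the sign of $M$ so that $M(1)^{-1}$ has positive diagonal. Write $M(1)^{-1}=\hat\Lambda\hat\Gamma\hat\Lambda$, with $\hat\Lambda$ positive diagonal and $\hat\Gamma$ of unit diagonal.
3. **Set** $\hat K=O\hat\Lambda^{-1}$, form $\hat T$ from $\hat\Gamma$ as in (8), and compute
$$\hat\phi(z,\zeta)=\frac{\hat K(z)\hat T(z)\hat\Gamma^{-1}\hat T(\zeta)'\hat K(\zeta)'}{1-z\zeta}.$$
4. **Compute** $\hat x=\hat\phi^{-1}\hat k\big/\sqrt{1-\hat k'\hat\phi^{-1}\hat k}$, where $\hat k$ is the first column of $\hat K$.

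**Outputs:** $\hat\phi$ and $\hat x$.

---

**Proposition 3.** *Let Assumption 1 hold, with $n\ge12(p+1)^2$ and $t\ge p(2n+1)$. For almost all data, the solutions of (11) form a line, and $(\hat\phi,\hat x)=(\lambda^{-2}\phi_t,\lambda x_{t+1})$ for some $\lambda\ne0$.*

**Proof.** See Appendix F. □

The number of unknowns in (11) does not depend on $n$. Once the state is found, (4) decodes the later samples.

### 4.4. Example 2: high-order models

Under the conditions of Proposition 2, the shortest windows for three common models are as follows.

| Model | Order covered | Estimates needed |
|---|---|---|
| Autoregression | $n\ge13$ | 3 |
| Single-input FIR | $n\ge14$ | 4 |
| Single-input ARX | $n\ge22$ | 4 |

In the first two cases $p=1$, and Algorithm 1 uses the shortest window for $n\ge48$.

## 5. Conclusion

For single-output FIR and ARX models with $d\ge r+2$, the stream of exact RLS estimates generically determines the covariance and the raw data up to one scale factor. The covariance upload of ADMM-RLS is then redundant apart from one number, and withholding it does not conceal the data. For sufficiently high common order and a start from rest, the shortest revealing window has exactly $r+3$ estimates.

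The window in Proposition 1 and the order thresholds are not claimed to be optimal. We have not analyzed conditioning, so the results give no guarantee for quantized or noisy reports. Such reports, and reports sent less often than once per sample, remain to be studied.

## Appendix A. Proof of Lemma 2

The set is semialgebraic. Suppose its dimension is at least $h(r+1)$. By Lemma 1(i), $\omega$ is a rational function of $\tilde\omega$ on it, so $\tilde\omega$ fills an open box. Shrink the box so that no sample vanishes, freeze the first step, and renumber the other steps $1,\dots,2n+3$. Both runs are now regular.

In the FIR case, we may also assume that $Z\tilde x_t$ and $Z\tilde x_{t-1}$ are independent for $t\ge2$. Indeed, $d-r\ge2$ means that one channel has at least three lags or two channels have at least two. Either way, some $2\times2$ minor is a nonzero polynomial in the inputs.

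By Lemma 1(i), $\tilde\omega$ is in turn a rational function of $\omega$. So $\omega$ also fills an open box, and we use it as the independent variable.

Put $\Omega_t=\tilde R_tR_t^{-1}$ and $\ell_t=\tilde c_t/c_t\ne0$. By (2) and (3),

$$\Omega_{t-1}x_t=\ell_t\tilde x_t,\qquad \Omega_t=\Omega_{t-1}+\tilde x_t\nu_t',\qquad \nu_t=R_t^{-1}(\tilde x_t-\ell_tx_t).\tag{A.1}$$

The buffer $\tilde b_{t-1}$ fixes the scalar in the first relation. By induction, $\ell_t$, $\tilde x_t$ and $\Omega_t$ depend only on $w_0,\dots,w_{t-1}$.

### A.1. The range of $E$ is invariant

Let $\mathcal E$ be the range of $E$, and let $2\le t\le2n+2$. We have

$$\Omega_t(Zx_t+Ew_t)=\ell_{t+1}(Z\tilde x_t+E\tilde w_t).\tag{A.2}$$

Since $Z\tilde x_t\ne0$, the inclusion $\Omega_t\mathcal E\subset\mathcal E$ is equivalent to $\ell_{t+1}$ being independent of $w_t$. We show that it holds.

In the FIR case, varying $w_t$ gives $\Omega_t\mathcal E\subset\mathbb RZ\tilde x_t+\mathcal E$. The same relation at time $t-1$, together with (A.1), gives $\Omega_t\mathcal E\subset\mathbb RZ\tilde x_{t-1}+\mathcal E$. These two spaces intersect in $\mathcal E$.

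In the ARX case, (3) gives $\Omega_tx_t=(\tilde\epsilon_t/\epsilon_t)\tilde x_t$, so this ratio is nonzero and independent of $w_t$. Thus $\tilde y_t$ is a nonconstant affine function of $y_t$. By (A.2), both $\ell_{t+1}$ and $\ell_{t+1}\tilde y_t$ are affine in $w_t$. Hence $\ell_{t+1}$ is independent of $w_t$.

### A.2. A recursion for the discrepancy

Let $3\le t\le2n+2$. Both $\Omega_{t-1}$ and $\Omega_t$ preserve $\mathcal E$, and $\tilde x_t\notin\mathcal E$. Hence $E'\nu_t=0$ and $\Omega_tE=\Omega_{t-1}E$.

Abbreviate $x=x_t$, $\ell=\ell_t$ and $\phi=\phi_{t-1}$. The symmetric matrix $Y=\phi\tilde R_{t-1}\phi-\ell^2\phi$ does not depend on $w_{t-1}$. By the matrix inversion lemma, $E'\nu_t=0$ reads

$$(1+x'\phi x)\,E'Yx=(x'Yx)\,E'\phi x .$$

This is a polynomial identity in $w_{t-1}$. The quadratic $1+x'\phi x$ has no real zero, so it is irreducible over $\mathbb R$. It cannot divide the entries of $E'\phi x$, which have degree one. Therefore

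$$x'Yx=\beta(1+x'\phi x)\tag{A.3}$$

for some $\beta$ independent of $w_{t-1}$.

Write $\Omega_{t-1}E=EC$, so that $YE=\phi E(C-\ell^2I)$. The quadratic terms of (A.3) give $C=(\ell^2+\beta)I$. This scalar is the same for every $t$. It is positive, being an eigenvalue of a product of positive definite matrices. Freeze $w_0$ and $w_1$, and rescale the second run so that the scalar is one.

Define $W_t=\phi_t(\tilde R_t-R_t)\phi_t$. Then $W_tE=0$ for $2\le t\le 2n+2$, and $Y=W_{t-1}+\beta\phi$ with $\beta=1-\ell^2$. Thus (A.3) becomes

$$\ell_t^2=1-x_t'W_{t-1}x_t .\tag{A.4}$$

Let $f=\tilde x_t-\ell x$. From (A.4) and $R_{t-1}W_{t-1}x=\ell\tilde x_t-x$, expansion gives

$$R_tW_{t-1}x=\ell f,\qquad R_tW_{t-1}R_t+ff'=\tilde R_t-R_t .$$

Consequently,

$$W_t=(I+\ell_t^{-2}W_{t-1}x_tx_t')\,W_{t-1}.\tag{A.5}$$

Exchanging the two runs gives the same relations for $\tilde W_t=\tilde\phi_t(R_t-\tilde R_t)\tilde\phi_t$, with $\tilde x_t$ and $1/\ell_t$ in place of $x_t$ and $\ell_t$. In particular,

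$$\ell_t^{-2}=1-(Z\tilde x_{t-1})'\tilde W_{t-1}Z\tilde x_{t-1}.\tag{A.6}$$

### A.3. The discrepancy vanishes

We claim that every $\ell_t$ with $3\le t\le 2n+2$ is constant, and that $W_t$, $\tilde W_t$ and $\tilde x_t$ are polynomials in $w_2,w_3,\dots$. At time 2 these three quantities are constant. If they are polynomial at time $t-1$, then (A.4) and (A.6) make both $\ell_t^2$ and $\ell_t^{-2}$ polynomial. So $\ell_t$ is constant. The identity $\tilde x_t=(I+R_{t-1}W_{t-1})x_t/\ell_t$ and the two versions of (A.5) complete the induction.

Equations (A.4)–(A.5) thus extend as polynomial identities to all real samples. Set $w_2=\dots=w_{n+1}=0$, so that $x_{n+2}=0$. Given $v\in\mathbb R^d$, choose the next $n$ samples proportional to $\delta$, with $x_{2n+2}=\delta v$. By (A.5), $W_{2n+1}=W_{n+2}+O(\delta^2)$. By (A.4), $\delta^2v'W_{2n+1}v$ does not depend on $\delta$. Hence $v'W_{n+2}v=0$ for every $v$, and $W_{n+2}=0$ along this sequence.

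The factor in (A.5) has determinant $\ell_t^{-2}\ne0$, so $W_2=0$. It follows that $\tilde R_2=R_2$, $\ell_3=\pm1$ and $(\tilde x_3,\tilde y_3)=\ell_3(x_3,y_3)$. The states at time 3 are proportional. By Lemma 1 so are the final states, a contradiction. □

## Appendix B. Proof of Lemma 3

Let $\bar x_\tau=(w_\tau',\dots,w_{\tau-n}')'$ and $G=\rho I+\sum_{\tau\le t}\bar x_\tau\bar x_\tau'$. The lower-right $d\times d$ block of $G$ is $R_t$. Its upper-left block is $R_{t+1}$, because $x_1=0$. Block inversion gives

$$G^{-1}=\operatorname{diag}(0,\phi_t)+AA'=\operatorname{diag}(\phi_{t+1},0)+BB'.$$

Here $A$ and $B$ are the first and last block columns of $G^{-1}$, multiplied on the right by invertible matrices. Normalize them so that the top block of $A$ and the bottom block of $B$ are upper triangular with positive diagonal. Substituting $\phi_{t+1}=\phi_t-k_{t+1}k_{t+1}'$ yields (5).

If $v^*B(z)=0$ with $|z|=1$, then (5) at $\zeta=\bar z$ gives $v^*\Psi(z)=0$. Hence $v^*\phi_t(z,\zeta)=0$ for all $\zeta$, which forces $v=0$.

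In the ARX case, the normal equations say that the last $d$ entries of $G(e_1',-\theta_t')'$ vanish. This vector $(e_1',-\theta_t')'$ therefore lies in the range of $A$. Its top block shows that it is a positive multiple of the first column.

For (6), suppose $\Psi_\tau=[k_{\tau+1}\ H_\tau]$ satisfies (5) at time $\tau$. With $J_0=\operatorname{diag}(I_p,-I_p)$, the coefficient matrices obey

$$H_\tau J_0H_\tau'=\operatorname{diag}(\phi_{\tau+1},0)-\operatorname{diag}(0,\phi_\tau).$$

Let $D=\operatorname{diag}(z,1,\dots,1)$ and $g=(\gamma_{\tau+1},\ \bar x_{\tau+1}'H_\tau)'$. The first $d$ entries of $\bar x_{\tau+1}$ form $x_{\tau+2}$, and the last $d$ form $x_{\tau+1}$. Therefore

$$g'Jg=\gamma_{\tau+2}^2,\qquad \Psi_\tau DJg=\gamma_{\tau+2}k_{\tau+2}.$$

Thus $\chi=Jg/\gamma_{\tau+2}$ lies in $\mathcal Q$, and $e'\chi>0$. The product of reflections

$$Q=\left(\frac{(e+\chi)(e+\chi)'J}{1+e'\chi}-I\right)(2ee'-I)$$

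is $J$-orthogonal, maps $e$ to $\chi$, and equals $I$ when $\chi=e$. So $\Psi_{\tau+1}=\Psi_\tau DQ$ has first column $k_{\tau+2}$ and satisfies (5) at time $\tau+1$.

Let $Q_1,Q_2,\dots$ be the matrices obtained from time $t$ onward, and set $\xi_j=Q_1\cdots Q_{j-1}e$. Since $Q_1\cdots Q_{i-1}D=D_iQ_1\cdots Q_{i-1}$, equation (6) follows. □

## Appendix C. Proof of Lemma 4

An analytic map on a connected domain that is a submersion at one point is a submersion almost everywhere. Null sets then have null preimages. We apply this fact to two maps.

Let $C_l=\sum_{\tau\le t}w_\tau w_{\tau-l}'$ for $0\le l\le n$, with $\rho I$ added to $C_0$. For $0\le i\le j\le n$,

$$G_{ij}=C_{j-i}-\sum_{a=0}^{i-1}w_{t-a}w_{t-a-j+i}'.\tag{C.1}$$

All constructions in Appendix B are therefore analytic functions of

$$\pi=(C_0,\dots,C_n,\ w_{t-n+1},\dots,w_{t+q-1})$$

on the open set where $G\succ0$. This set is connected: along any segment, $G$ can be kept positive definite by first adding a large multiple of $I$ to $C_0$.

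*From the data to $\pi$.* Take $w_{\tau_i}=e_i$ at $\tau_i=1+(i-1)(2n+1)$, for $i=1,\dots,p$, and all other samples zero. Perturb $w_{\tau_i+l}$ by $v$, where $0\le l\le n$. To first order, only $C_l$ changes. It changes by $ve_i'$ if $l>0$, and by $ve_i'+e_iv'$ if $l=0$. Since $\tau_p+n\le t-n$, these samples are distinct from those listed in $\pi$. The map is thus a submersion at this point.

*From $\pi$ to $(\xi,\Sigma)$.* Linearize at $C_0=I$, with all other coordinates zero. There $\Psi=[0\ \ I\ \ z^nI]$ and all $\xi_j=e$. Keep $C_0$ fixed and write $X(z)=\sum_{l=1}^nC_l'z^l$. On the circle, to first order,

$$A=I-X,\qquad B=z^n(I-X^*),\qquad k_{t+1}(z)=\sum_{i=0}^{n-1}w_{t-i}z^i,$$

and hence

$$\Sigma=z^{-n}[\,k_{t+1}\ \ \ I-X+X^*\,],\qquad \xi_{j+1}-\xi_j=(0,\ w_{t+j}',\ -w_{t+j-n}')'.\tag{C.2}$$

The samples in the second formula give arbitrary tangent vectors for $\xi_2,\dots,\xi_q$. They leave free the first $n-q+1\ge2N$ coefficients of $k_{t+1}$, and all coefficients of $X$.

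A real polynomial with $2N$ consecutive free coefficients takes arbitrary complex values at $z_1,\dots,z_N$. The tangent vectors to $\mathcal S$ at $z^{-n}[0\ \ I]$ are $z^{-n}[v\ \ Y]$ with $Y$ skew-Hermitian. All of them are therefore attained, independently at each $z_i$. This proves (i).

For (ii), $\det\Gamma$ and $\Gamma_{12}$ are polynomials on the connected manifold $\mathcal Q^{q-1}$. The second is clearly not identically zero. Neither is the first, since a nondegenerate $s$-dimensional subspace containing $e$ and $\eta$ has a basis in $\mathcal Q$ that extends them. Now apply (i).

For (iii), failure means that $\Psi(z)v=0$ and $\Xi'Jv=0$ for some $v\ne0$ and some $z$ in the projective line. At infinity, $\Psi(z)$ is replaced by its coefficient of $z^n$. By elimination over projective spaces, this is an algebraic condition on $(\Psi,\Xi)$. It suffices to find one $\pi$ where it does not hold.

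Let $\mathcal N$ be spanned by $(0,e_{i+1}',e_i')'$ for $i=1,\dots,p-1$. It is $J$-orthogonal to $e$ and $\eta$. By (C.2), we can approach the point of linearization along a ray on which the range of $\Xi$ tends to the $J$-orthogonal complement of $\mathcal N$. The limiting matrix $P$ has columns $e_{i+1}+z^ne_i$. These are independent at every $z$, including infinity. By compactness of the projective line, independence persists at nearby points of the ray. □

## Appendix D. Proof of Lemma 5

Orthogonal complements below refer to $J$, and a subspace is *neutral* if $J$ vanishes on it. The kernels of $[\Sigma\ \ I]$, for $\Sigma\in\mathcal S$, are exactly the complements of the $p$-dimensional neutral subspaces. Let $\mathcal V$ be the range of $V$.

Take $a\ne0$ and $b$ with $a^*Sa=a^*Sb=0$ and $b^*Sb>0$. We first show that $\ker F=\operatorname{span}(a,b)$ for some $\Sigma$.

The quotient $\{Va,Vb\}^\perp/\mathbb CVa$ has signature $(p-1,p-1)$, and $\mathcal V^\perp$ embeds in it with dimension $p-1$. Its maximal neutral subspaces are graphs of unitary matrices. One of them is transversal to $\mathcal V^\perp$, because a nonzero holomorphic polynomial cannot vanish on the unitary group. The preimage $\mathcal L$ of this subspace is neutral, has dimension $p$, and meets $\mathcal V^\perp$ only at zero. Hence $\mathcal L^\perp\cap\mathcal V$ has dimension two. It contains $Va$ and $Vb$, as required.

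If (10) holds identically, $\tilde S$ is therefore singular on every such $\operatorname{span}(a,b)$.

The matrix $S$ has at least two positive eigenvalues and at least one negative eigenvalue. So there is a nonempty open set of three-dimensional subspaces on which $S$ has signature $(2,1)$ and $\tilde S$ has rank at least two. Restrict both forms to one of them. For every null vector $a$ of $S$, the form $\tilde S$ is singular on the plane $\{v:a^*Sv=0\}$. Equivalently,

$$a^*S\operatorname{adj}(\tilde S)\,Sa=0.$$

A Hermitian form that vanishes on the null cone of an indefinite form is a multiple of that form. Thus $\operatorname{adj}(\tilde S)=\lambda S^{-1}$, and $\lambda\ne0$ by the rank condition. The restricted forms are therefore proportional.

It follows that $(v^*\tilde Sv)(w^*Sw)=(v^*Sv)(w^*\tilde Sw)$ on an open set of pairs $(v,w)$, and hence for all pairs. So $\tilde S$ is a multiple of $S$, a contradiction. □

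## Appendix E. Proof of Proposition 2(ii)

The $r+2$ estimates are rational functions of $C_0,\dots,C_{n-1}$, the samples $w_{t-n+1},\dots,w_{t+r}$, and the following further coordinates:

- in the ARX case, the first row of $C_n$ and $y_{t+r+1}$;
- in the FIR case, $\theta_t$ and $y_{t+1},\dots,y_{t+r+1}$.

For ARX models this uses the fact that $R_t\theta_t$ has blocks $C_l'e_1$, $l=1,\dots,n$.

For fixed $\rho$ and $t$, the map from the data to these coordinates is a submersion almost everywhere. This follows from the impulse data of Appendix C. Their regressors span $\mathbb R^d$, so in the FIR case the past outputs move $\theta_t$ freely. For almost all data, all nearby coordinate values are thus realized by actual runs.

The number of coordinates exceeds $(r+2)np$, the number of entries in the estimates, by

$$\tfrac12(r+1)(r+2)+m\ \ge\ 2.$$

By the constant rank theorem, for almost all data the runs with the same estimates include a family of dimension at least two in these coordinates.

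On this family, $R_t$ determines the coordinates up to two choices. Indeed,

$$(R_t)_{ij}-(R_t)_{i+1,j+1}=w_{t-1-i}w_{t-1-j}',\qquad 0\le i,j\le n-2,$$

gives the nonzero vector $Zx_t$ up to sign. Then $R_t\Delta_{t+1}=c_{t+1}x_{t+1}$ gives $x_{t+1}$. Lemma 1 gives the later samples, and (C.1) and $R_t\theta_t$ give the required entries of the $C_l$. The compatible matrices $R_t$ therefore form a set of dimension at least two, which cannot lie on a ray. □

## Appendix F. Proof of Proposition 3

The unknown $M$ has $\mu=(2p+1)(3p+2)$ coefficients. Take $N=\mu+2$. Then $2N+q-1\le12(p+1)^2$, so Lemma 4 applies.

Replacing $M$ by $\Lambda_0M\Lambda_0$ turns (11) into $KMK^*=0$ on the circle. Fix $\Xi$ with $\Gamma$ nonsingular and $U\ne0$. Since $\Xi$ is square, $M^\circ=T\Gamma^{-1}T^*$ satisfies $VM^\circ V^*=J$. It is a solution by (5).

Suppose $M(z_i)$ is a multiple of $M^\circ(z_i)$ at three of the points, and hence also at their conjugates. The expressions $M_{ab}M^\circ_{cd}-M_{cd}M^\circ_{ab}$ have exponents between $-2$ and $2$ and six zeros, so they vanish. Thus $M=\alpha(z)M^\circ$. The function $\alpha$ is a Laurent polynomial, because $\det M^\circ$ is a nonzero constant. The coefficients of $z$ and $z^{-1}$ in $M^\circ$ are $-U\Gamma^{-1}(I+U)'\ne0$ and its transpose. Comparing degrees shows that $\alpha$ is constant.

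For any other $M$, the matrix $VMV^*$ is not a multiple of $J$ at $\mu$ or more of the points. At each of these, the equation

$$[\Sigma\ \ I]\,VMV^*\,[\Sigma\ \ I]^*=0$$

is a nontrivial condition on $\Sigma$, because the vectors $[\Sigma\ \ I]^*v$ fill the null cone of $J$. Modulo scale, $M$ has only $\mu-1$ parameters. Fubini's theorem and Lemma 4 therefore exclude all such solutions for almost all data.

Return to the original coordinates and change signs of columns of $\Xi$ so that $\Lambda_0$ is positive. After the sign choice in the algorithm, $M=\alpha\Lambda_0^{-1}M^\circ\Lambda_0^{-1}$ with $\alpha>0$. Since $T(1)=I$, we have $M(1)^{-1}=\alpha^{-1}\Lambda_0\Gamma\Lambda_0$. Hence $\hat\Gamma=\Gamma$ and $\hat K=\sqrt\alpha\,K$, and (9) gives $\hat\phi=\alpha\phi_t$. Finally, $R_tk_{t+1}=x_{t+1}/\gamma_{t+1}$ and $1-k_{t+1}'R_tk_{t+1}=\gamma_{t+1}^{-2}$ give $\hat x=\pm x_{t+1}/\sqrt\alpha$. □
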